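# How many quantizer levels does zoom-and-hold Nash equilibrium seeking need under DoS attacks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantized Nash equilibrium (NE) seeking algorithm of Feng, Ye, Xie and Xu, which zooms in after a successful transmission and holds during Denial-of-Service (DoS). Its known saturation-free design needs at least of order $N^2$ levels for $N$ players. We consider strongly monotone Lipschitz games, a fixed bound $p<1$ on the normalized consensus gain, and explicit conditions on the step size and the initial scaling. Under network-wide attacks of any level below one, $O(\log\log N)$ levels suffice on every connected undirected graph, and $O(\log N)$ levels on every strongly connected directed graph. For $p$ close enough to one, both orders are optimal for this algorithm, in the worst case over graphs and admissible designs. The lower bounds hold for actual trajectories of the deterministic uniform quantizer. If players can be jammed individually, an attack of level $\rho$ can force order $N^\rho$ levels under the same design conditions.

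## I. Introduction

In distributed NE seeking, a player cannot observe most of the actions that enter its cost. A standard remedy is to estimate them by leader-following consensus [2]. On a digital network, the estimates are usually sent through an encoder that quantizes the innovation and shrinks the quantization step geometrically [3], [4]. The analysis of this encoder requires that the quantizer never saturates.

Feng, Ye, Xie and Xu [1] combined these tools with a holding mode for DoS attacks, and asked how many levels prevent saturation. Their sufficient condition grows at least quadratically in $N$ and depends on the conditioning of the game. In their five-player example it requires a range of 179960, whereas the corresponding simulated symbols stay within $\pm6$. They attribute such gaps largely to the distributed nature of the problem, and expect their results to extend to directed graphs. A similar gap was reported for average consensus in [4], where scalability in $N$ is singled out as a main concern.

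Other works obtain small alphabets by changing the gain or the code. In [3], three levels are obtained by lowering the gain, at a guaranteed speed that deteriorates polynomially in $N$. The paper [5] gives a sufficient bandwidth for NE seeking at a given rate. The recent work [6] uses sign and sparsifying quantizers with suitably tuned gains. In distributed optimization, the full-gain alphabet in [7] grows with the inverse spectral gap, and the bit rate in [8] grows logarithmically with the time constant of the algorithm. These works do not determine the range that the standard encoder needs at a fixed gain.

We determine this range for the algorithm of [1], without changing its update laws. The contributions are as follows.

- Under the design conditions (3), $O(\log\log N)$ levels on undirected graphs and $O(\log N)$ levels on directed graphs prevent saturation and give exponential convergence. The constants depend only on the gain bound $p$. Every network-wide attack of level below one is tolerated.
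- For $p$ above an absolute constant $p_0<1$, both orders are necessary for some graphs and designs satisfying (3).
- Attacks on individual players can force polynomially many levels under (3), however small their positive level is.

The main difficulty is the second item. The estimates start at zero, and the game enters each estimation problem through one slowly moving leader. The quantization errors therefore cannot be chosen adversarially. We construct graphs on which the rounding errors align by themselves.

Section II gives the framework and Section III the algorithm. Section IV contains the main results, Section V evaluates the bounds, and Section VI concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm, with the same symbols for induced norms. The all-ones vector is $\mathbf 1$, and $\mathbf e_v$ is a coordinate vector. We write $\operatorname{osc}X=\max_vX_v-\min_vX_v$. Stochastic means row stochastic.

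## II. Framework

*Communication graph:* There are $N\ge2$ players. The weight $a_{ii'}\ge0$ is positive exactly when $i$ receives from $i'$, and $a_{ii}=0$. The graph is strongly connected, with Laplacian $\mathcal L$. It is undirected if $a_{ii'}=a_{i'i}$ for all pairs.

Player $i$ has action $x_i\in\mathbb R$ and cost $f_i(x)$. Let $P_i=\partial f_i/\partial x_i$ and $P=(P_1,\dots,P_N)^T$.

**Assumption 1.** Each $f_i$ is $\mathcal C^2$ and each $P_i$ is $l$-Lipschitz.

**Assumption 2.** There is $\mu>0$ with $(x-z)^T(P(x)-P(z))\ge\mu\|x-z\|^2$ for all $x,z$.

The game then has a unique NE $x^*$, and $P(x^*)=0$. Let $L$ be the Lipschitz constant of $P$. Then $\mu\le l$ and $\mu\le L\le\sqrt N\,l$.

### A. Time-constrained DoS

Transmissions are attempted at the times $k\Delta$, which we denote by $k$. Except in Section IV-D, an attack blocks all players simultaneously, as in [1]. We use the model of [9].

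**Assumption 3.** Any interval of length $t$ contains at most $\eta+t/\tau_D$ attack onsets.

**Assumption 4.** In any interval of length $t$, the total attack duration is at most $\kappa+t/T$.

We call $\rho=1/T+\Delta/\tau_D$ the attack level. Let $T_S(k)$ count the successful instants among $0,\dots,k-1$. An attack of duration $t$ covers at most $1+t/\Delta$ instants, which gives the following known bound (cf. [1, Lemma 1]).

**Lemma 1.** $T_S(k)\ge(1-\rho)k-\eta-\kappa/\Delta$.

### B. Quantizer

The quantizer $q_R(z)$ returns the integer in $[-R,R]$ nearest to $z$, with ties broken away from zero. It has $2R+1$ levels. It *saturates* if $|z|>R+1/2$. Otherwise $|z-q_R(z)|\le1/2$.

### C. Control objectives

We seek the smallest $R$, as a function of $N$, for which no quantizer ever saturates and $x(k)\to x^*$.

## III. Quantized distributed NE seeking controller

### A. Control architecture

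We recall the algorithm of [1]. Player $i$ keeps an estimate $y_{ij}$ of each $x_j$, and $y_{i,-i}$ collects those with $j\ne i$. If the instant $k$ is successful, then
$$
\begin{aligned}
x_i(k+1)&=x_i(k)-\delta P_i\big(x_i(k),y_{i,-i}(k)\big),\\
y_{ij}(k+1)&=y_{ij}(k)-h\Big[\sum_{i'}a_{ii'}\big(\hat y_{ij}(k)-\hat y_{i'j}(k)\big)+a_{ij}\big(\hat y_{ij}(k)-\hat x_j(k)\big)\Big].
\end{aligned}\tag{1}
$$
Otherwise these variables are held. If $k+1$ is successful, then for every transmitted variable $w\in\{x_i,y_{ij}\}$,
$$
\hat w(k+1)=\hat w(k)+\theta(k)\,q_R\Big(\frac{w(k+1)-\hat w(k)}{\theta(k)}\Big),\qquad\theta(k+1)=\gamma\theta(k).\tag{2}
$$
Otherwise $\hat w$ and $\theta$ are held. Initially $y_{ij}=\hat y_{ij}=\hat x_i=0$ and $\theta=\theta_0>0$.

Define
$$
S_j=h\big(\mathcal L+\operatorname{diag}(a_{1j},\dots,a_{Nj})\big),\qquad H_j=I-S_j,\qquad\tau_*=\max_j\|S_j^{-1}\mathbf 1\|_\infty .
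$$
For $p\in(0,1)$ put $\lambda=p/(1-p)$. A design with $h,\delta>0$ is *$p$-admissible* if
$$
h\Big(\sum_{i'}a_{ii'}+a_{ij}\Big)\le p\quad\text{for all }i,j,\tag{3a}
$$
$$
\delta\le\frac{\mu}{64\sqrt N\,\tau_*\,lL},\qquad\gamma=1-\frac{\delta\mu}4,\tag{3b}
$$
$$
\theta_0\ge\frac3p\|x(0)\|+\frac{\delta L}{\lambda}\|x(0)-x^*\|.\tag{3c}
$$
The gain condition of [1] is exactly that (3a) holds for some $p<1$. As in [1], choosing $\theta_0$ requires bounds on $x(0)$ and $x^*$.

Under (3a), $H_j$ is an irreducible substochastic matrix with a deficient row and diagonal entries at least $1-p$. Hence $S_j^{-1}=\sum_{m\ge0}H_j^m$.

**Lemma 2.** Let $M=\lfloor4\tau_*\rfloor$. Then $\|H_j^m\|_\infty\le4^{-\lfloor m/M\rfloor}$ and $\tau_*\ge N/p$.

*Proof.* The vectors $H_j^m\mathbf 1$ decrease with $m$ and sum to $\tau=S_j^{-1}\mathbf 1$. Thus $\|H_j^M\|_\infty\le\tau_*/(M+1)\le1/4$. Next let $\pi$ be the probability vector with $\pi^T\mathcal L=0$, and choose $j$ with $\pi_j\le1/N$. Then
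$$
1=\pi^TS_j\tau=h\sum_i\pi_ia_{ij}\tau_i\le\tau_*\pi_j\,h\sum_{i'}a_{ji'}\le\tau_*p/N.\qquad\blacksquare
$$

### B. Quantized system dynamics

Let $s_0<s_1<\cdots$ be the successful instants and write $w[r]=w(s_r)$. Because of the holding mode, these samples obey (1) and (2) without attacks. If $s_0>0$, then (3c) implies that all symbols sent at $s_0$ are zero, so only $\theta$ changes there. In all cases $x[0]=x(0)$, the estimates and decoder states start at zero, and $\theta[-1]:=\theta[0]/\gamma\ge\theta_0$.

Fix $j$. Let $v=(x_j,y_{1j},\dots,y_{Nj})^T$, indexed from $0$, and put
$$
e=v-\hat v,\qquad W=\begin{bmatrix}1&0\\S_j\mathbf 1&H_j\end{bmatrix},\qquad D=I-W .
$$
The matrix $W$ is stochastic. Let $u[r]=x[r+1]-x[r]$ and $u[-1]=x(0)$. Then
$$
v[r+1]=Wv[r]+De[r]+\mathbf e_0u_j[r],\tag{4}
$$
$$
v[r]=\sum_{m=0}^{r}W^m\mathbf e_0\,u_j[r-1-m]+\sum_{m=0}^{r-1}DW^me[r-1-m].\tag{5}
$$

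## IV. Main results

### A. Analysis of the error propagation

By (4) and (5), past quantization errors reach the quantizer input through $D^2W^m$. We bound this product directly, rather than its factors. The next two lemmas are proved in the Appendix.

**Lemma 3.** Let $W$ be any $n\times n$ stochastic matrix with diagonal entries at least $1-p$, and let $D=I-W$. For all $m\ge0$:

a) $\|DW^m\|_\infty\le\sqrt{\lambda/(m+1)}$ and $\|D^2W^m\|_\infty\le\sqrt2\,\lambda/(m+1)$.

b) If $W$ is symmetric, then $\|DW^m\|_\infty\le\dfrac{2\sqrt{\ln n}}{(1-p)(m+1)}$.

c) In general, $\|DW^m\|_\infty\le\dfrac{4n\sqrt{\ln(m+2)}}{(1-p)(m+1)}$.

**Lemma 4.** For the matrix $W$ in (4), let $\Gamma=\sum_{m\ge0}\|D^2W^m\|_\infty$. Then
$$
\Gamma\le\sqrt2\,\lambda\,(6.16+\ln\ln2N)\ \text{ on undirected graphs},\qquad
\Gamma\le\sqrt2\,\lambda\Big(11.7+\ln\frac{(N+1)^4}{p(1-p)}\Big)\ \text{ in general.}
$$

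**Remark 1.** Part a) is the binomial smoothness estimate of Roos [10]. Part b) is a maximum-norm form of the analyticity of symmetric Markov semigroups [11]. Our proof of b) and c) uses the entropy method of [12] and cycle decompositions as in [13].

### B. Quantizer unsaturation and convergence to the NE

**Theorem 1.** Let Assumptions 1–4 hold with $\rho<1$, and let the design be $p$-admissible. Suppose that either the graph is undirected and
$$
R\ge\lambda\,(11.2+1.21\ln\ln2N),\tag{6a}
$$
or the graph is strongly connected and
$$
R\ge\lambda\Big(18+1.21\ln\frac{(N+1)^4}{p(1-p)}\Big).\tag{6b}
$$
Then:

i) No quantizer ever saturates.

ii) With $C_x=3\lambda/(2\delta L)$, we have $\|x(k)-x^*\|\le C_x\theta_0\,\gamma^{(1-\rho)k-\eta-\kappa/\Delta}$.

*Proof.* We control the actions in the Euclidean norm and the quantizer inputs in the maximum norm, by a joint induction.

**Step 1.** By (3b) and Lemma 2,
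$$
g:=\gamma^{-M}\le(1-\tau_*\delta\mu)^{-1}\le1.0112,\qquad\frac1{2\gamma}\le\frac12+0.001p,\qquad\sum_{n\ge0}g^{n+1}4^{-n}\le1.354.\tag{7}
$$
Let $\Pi=\mathbf 1\mathbf e_0^T$. Then $DW^m\Pi=0$ and $\|W^{nM}-\Pi\|_\infty\le2\cdot4^{-n}$. We split the sum below into blocks of length $M$ and use $g\big(1+2\sum_{n\ge1}(g/4)^n\big)\le1.7$. This gives
$$
\sum_{m\ge0}\gamma^{-m-1}\|D^aW^m\|_\infty\le1.7\sum_{m<M}\|D^aW^m\|_\infty,\qquad a=1,2.\tag{8}
$$
For $a=1$, the right side is at most $3.4\sqrt{\lambda M}$ by Lemma 3a).

**Step 2.** The induction hypothesis at $r$ is that, for every $j$,
$$
\|e[t]\|_\infty\le\frac{\theta[t]}{2\gamma}\ \ (0\le t\le r),\qquad\|u[t]\|\le2\lambda\theta[t]\ \ (-1\le t<r),\qquad\|x[r]-x^*\|\le C_x\theta[r].
$$
It holds at $r=0$ by (3c).

**Step 3.** For $i\ge1$ we have $(W^m\mathbf e_0)_i=1-(H_j^m\mathbf 1)_i$. Hence (5) gives
$$
|y_{ij}[r]-x_j[r]|\le\sum_{m=0}^r4^{-\lfloor m/M\rfloor}\,|u_j[r-1-m]|+0.501\cdot3.4\sqrt{\lambda M}\,\theta[r].
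$$
Take the Euclidean norm over $j$, and use $M\le4\tau_*$ and $N\le\lambda\tau_*$. For every $i$,
$$
\|(y_{ij}[r]-x_j[r])_j\|\le\big(2.708\,\lambda M+1.71\sqrt{N\lambda M}\big)\theta[r]\le15\lambda\tau_*\theta[r].
$$
The vector of gradients used in (1) therefore differs from $P(x[r])$ by at most $15\sqrt N\,l\lambda\tau_*\theta[r]\le\mu C_x\theta[r]/4$.

Since $\delta L^2\le\mu$, the map $x\mapsto x-\delta P(x)$ contracts by the factor $1-\delta\mu/2$. It follows that
$$
\|x[r+1]-x^*\|\le(1-\delta\mu/4)C_x\theta[r]=C_x\theta[r+1],\qquad\|u[r]\|\le\delta(L+\mu/4)C_x\theta[r]\le2\lambda\theta[r].
$$

**Step 4.** The next quantizer inputs are the entries of $(v[r+1]-\hat v[r])/\theta[r]$. By (4) and (5),
$$
\begin{aligned}
v[r+1]-\hat v[r]={}&(I+D)e[r]-\sum_{m=0}^{r-1}D^2W^me[r-1-m]\\
&+\mathbf e_0u_j[r]+\sum_{m=0}^r(W^{m+1}-W^m)\mathbf e_0\,u_j[r-1-m].
\end{aligned}
$$
Entry $0$ of $(W^{m+1}-W^m)\mathbf e_0$ vanishes. Its other entries are those of $H_j^m\mathbf 1-H_j^{m+1}\mathbf 1\ge0$, and each sums to at most $4^{-n}$ over $nM\le m<(n+1)M$. By (7), the second line is at most $2.708\lambda\theta[r]$ in the maximum norm.

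Since $\|D\|_\infty\le2p$, it follows from (8) that every quantizer input has modulus at most
$$
\frac1{2\gamma}(1+2p+1.7\Gamma)+2.708\lambda\le\frac12+3.72\lambda+0.852\,\Gamma .
$$
By Lemma 4 and (6), this is at most $R+1/2$. Thus $\|e[r+1]\|_\infty\le\theta[r]/2$, which closes the induction and proves i).

**Step 5.** We have $x(k)=x[T_S(k)]$ and $\theta[r]\le\theta_0\gamma^r$. Lemma 1 now gives ii). ∎

### C. Necessity of the quantizer range

The lower bounds use a simple game. For a distinguished player $j$, take
$$
f_i(x)=\tfrac12(x_i-x_i^*)^2,\qquad x^*=\mathbf e_j,\qquad x(0)=0,\qquad\theta_0=\delta,\qquad\gamma=1-\delta/4.\tag{9}
$$
If $p\ge1/2$ and (3a) holds, this design is $p$-admissible for all small $\delta$.

**Theorem 2.** There are absolute constants $p_0\in[1/2,1)$, $c>0$ and $N_0$ such that the following holds for every $N\ge N_0$.

i) There is a connected undirected graph with at most $N$ players, satisfying (3a) with $h=1$ and $p=p_0$, on which the algorithm with (9) saturates whenever $R<c\ln\ln N$ and $\delta$ is sufficiently small.

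ii) There is a strongly connected directed graph with the same properties for $R<c\ln N$.

No attack is needed in either case.

Let $R_{\rm u}(N,p)$ be the least $R$ that prevents saturation for all undirected graphs with at most $N$ players, all games and initial actions, all $p$-admissible designs, and all network-wide attacks with $\rho<1$. Define $R_{\rm d}(N,p)$ likewise for strongly connected directed graphs. Theorems 1 and 2 give the following.

**Corollary 1.** Under Assumptions 1–4, for every fixed $p\in[p_0,1)$,
$$
R_{\rm u}(N,p)=\Theta(\log\log N),\qquad R_{\rm d}(N,p)=\Theta(\log N).
$$

*Proof of Theorem 2.* We first explain the idea. When the leader moves at constant speed, each player in effect rounds to a lattice that drifts at its own rate. Very weak links to the leader let us prescribe these rates. We arrange the players in groups whose errors either cancel or add up to a sinusoid. The sinusoids from different layers then reinforce one another at the first layer.

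The parameters are chosen in this order: a small absolute constant $b\le1/10$, a large integer $n$, a large integer $\Lambda$, and finally $\delta$. Constants in $O(\cdot)$ are absolute, and in particular independent of $b$.

**Step 1 (a limit trajectory).** Fix a graph and a horizon $\bar k$. Suppose that no quantizer saturates up to $\bar k$ along a sequence $\delta\to0$. Pass to a subsequence on which all symbols up to $\bar k$ are the same, divide all variables by $\theta_0$, and take the limit.

Write $S=S_j$, $H=H_j$ and $y=(y_{ij})_i$. In the limit, $x_j(k)=\hat x_j(k)=k$, the vectors $\hat y(k)$ are integral, and
$$
y(k+1)=y(k)-S\hat y(k)+kS\mathbf 1,\qquad\|y(k)-\hat y(k)\|_\infty\le\tfrac12,\qquad\|\hat y(k+1)-\hat y(k)\|_\infty\le R .
$$
The integral vector $U(k)=\sum_{t\le k}\hat y(t)$ satisfies
$$
U(k+1)=HU(k)+\tfrac{k(k+1)}2S\mathbf 1+\varepsilon(k),\qquad\varepsilon(k)=\hat y(k+1)-y(k+1).
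$$
Put $\tau=S^{-1}\mathbf 1$, $\sigma=S^{-1}(\tau-\mathbf 1)$ and $X(k)=U(k)-\frac{k(k+1)}2\mathbf 1+k\tau-\sigma$. Substitution gives
$$
X(k+1)=HX(k)+\varepsilon(k),\qquad\|\varepsilon(k)\|_\infty\le\tfrac12,\qquad X(k)\equiv k\tau-\sigma\pmod1,\tag{10}
$$
$$
\|X(k+2)-2X(k+1)+X(k)\|_\infty\le R+1.\tag{11}
$$
We construct a graph and a horizon for which (10) and (11) force $R+1\ge(\ln n)/400$.

**Step 2 (the graph).** Let $J=\lceil1/b\rceil$, and let $\mathcal D$ be the set of even integers in $[\sqrt n,n-1]$. The players other than $j$ are divided into classes. Layer $d\in\{0,\dots,n\}$ contains the classes $(d,\alpha)$ with $1\le\alpha\le J$. If $d\in\mathcal D$, it also contains the classes $(d,\alpha,\iota)$ with $1\le\alpha,\iota\le J$. There are at most $nJ^2$ classes.

For a vector $X$ indexed by classes, let $A_d$ be its mean over the classes $(d,\alpha)$. For $d\in\mathcal D$, let $B_d$ be its mean over the classes $(d,\alpha,\iota)$. Put $B_d=A_d$ for the other layers, and $B_{n+1}=A_n$. Define a stochastic matrix $W_0$ by
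$$
\begin{aligned}
(W_0X)_{(d,\alpha)}&=bX_{(d,\alpha)}+(\tfrac12-b)A_d+\tfrac12B_{d+1},\\
(W_0X)_{(d,\alpha,\iota)}&=bX_{(d,\alpha,\iota)}+(\tfrac12-b)X_{(d,\alpha)}+\tfrac12X_{(d+1,\alpha)} .
\end{aligned}\tag{12}
$$
Class $v$ has $m_v$ players. For $v\ne w$, each player of $v$ receives from each player of $w$ with weight $(W_0)_{vw}/m_w$.

- In the directed case, take $m_v=4J$.
- In the undirected case, take $m_{(d,\alpha)}=4^{n(2d+1)}$ and $m_{(d,\alpha,\iota)}=4^{2nd}$. The weights among the classes $(d,\alpha)$ of one layer are already symmetric. Every other edge is given a reverse edge of the same weight. The total reverse weight at a player of $w$ from class $v$ is $(W_0)_{vw}m_v/m_w\le4^{-n}$.

Let $I-W_1$ be the resulting Laplacian, acting on vectors that are constant on classes. For large $n$, the matrix $W_1$ is stochastic, and
$$
W_1\ge W_0-bI\ \text{ entrywise},\qquad\|(W_1-W_0)X\|_\infty\le nJ^24^{-n}\operatorname{osc}X.\tag{13}
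$$

**Step 3 (the links to the leader).** Put $\omega_d=d^{-1/2}$. Choose numbers $\beta_v\in[0,b]$ that, together with $1$, are rationally independent, and that satisfy
$$
\beta_{(d,\alpha)}\le b/n^2,\qquad|\beta_{(d,\alpha,\iota)}-\omega_d/(4\pi)|\le b/n^2 .
$$
This is possible for large $n$. By Kronecker's theorem, there is $k'$ such that $\{k\beta:0\le k\le k'\}$ comes within $b$, in every coordinate, of every point of the torus. The same is true of any translate of this set. Note that $k'$ is fixed before $\Lambda$.

Join $j$ in both directions to each player of class $v$, with weight $a_v>0$. The graph is then strongly connected. Players of one class have identical trajectories, so we index vectors by the classes and $j$.

We choose the $a_v$ so that $\tau_v=\Lambda+\beta_v$. Let $c_v=1-((I-W_1)\beta)_v\in[1-b,1+b]$. The equation $S\tau=\mathbf 1$ becomes
$$
a_v=\frac{c_v}{2\tau_v-\tau_j},\qquad\sum_vm_vc_v\frac{\tau_j-\tau_v}{2\tau_v-\tau_j}=1 .
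$$
The sum is nonpositive at $\tau_j=\Lambda$ and exceeds $1$ at $\tau_j=3\Lambda/2$, if $\Lambda$ is large. So there is a solution in this interval, and then $0<a_v\le3/\Lambda$.

For large $n$ and $\Lambda$, every weighted degree is at most $1-3b/4$ and every weight is at most $b/4$. Hence (3a) holds with $h=1$ and $p_0=1-b/2$.

**Step 4 (reduction to $W_0$).** For a class $v$, equation (10) reads
$$
X_v(k+1)=(W_1X(k))_v+\zeta_v(k)+\varepsilon_v(k),\qquad\zeta_v=c_v\frac{X_j-2X_v}{2\tau_v-\tau_j}.
$$
There is a time $k_*$, depending only on the graph, after which the following three bounds hold.

1. We have $|\zeta_v|\le10$. Indeed, (10) gives $|X(k)|\le|H^k\sigma|+\tau/2$ entrywise, so eventually $\|X\|_\infty\le3\Lambda/2$.
2. The oscillation of $X$ over the classes is at most $3^n$. Indeed, by (12) and (13), each row of $W_1^{n+1}$ dominates $2^{-n-1}$ times the uniform distribution on layer $n$. So $W_1^{n+1}$ contracts oscillations by the factor $1-2^{-n-1}$, and the eventual bound is $O(n2^n)$. In particular, $\|(W_1-W_0)X\|_\infty\le b$.
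3. For every class $v$ of layer $d$, we have $X_v-A_d=O(1)$. For $v=(d,\alpha)$, this difference obeys $Y(k+1)=bY(k)+O(1)$ by (12). The same recursion then follows for $v=(d,\alpha,\iota)$, because $B_{d+1}=A_{d+1}$ when $d\in\mathcal D$.

Set $\bar k=k_*+k'+n^2+3$. After $k_*$, the one-step increments of all $X_v$ and of $X_j$ are bounded independently of $\Lambda$. The length $\bar k-k_*$ is also independent of $\Lambda$. Hence, for large $\Lambda$, the fraction in $\zeta_v$ varies by at most $b$ over all $v$ and all $k\in[k_*,\bar k]$. Thus there is a number $\zeta$ such that, on this interval,
$$
X_v(k+1)=(W_0X(k))_v+\zeta+\varepsilon_v(k)+O(b).\tag{14}
$$

**Step 5 (the rounding errors).** Let $\langle t\rangle\in[-\frac12,\frac12]$ be congruent to $t$ modulo $1$, with either choice at half-integers. If $\phi_1,\dots,\phi_J$ are the $J$-quantiles of a probability density $\varrho\le2$ on $[0,1]$, and $t_\iota=t+O(b)$, then
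$$
\frac1J\sum_\iota\langle\phi_\iota+t_\iota\rangle=\int_0^1\langle\phi+t\rangle\varrho(\phi)\,d\phi+O(b).\tag{15}
$$
Indeed, $\langle\cdot\rangle$ has slope one between its unit jumps, and only $O(bJ)$ of the points lie within $O(b)$ of a jump. Replacing $t_\iota$ by $t$ therefore costs $O(b)$. The remaining quadrature error is $O(1/J)$, because the integrand has bounded variation.

The integral in (15) is $0$ for $\varrho=1$. It equals $-\sin(4\pi t)/(4\pi)$ for $\varrho(\phi)=1+\cos4\pi\phi$. From now on, $\phi_\iota$ are the quantiles of the latter density.

Let the angles $\psi_d$ be arbitrary. By (10), $X_v(k)\equiv k\beta_v-\sigma_v$ modulo $1$. By Step 3, the interval $[k_*,\bar k]$ therefore contains a window $[k_0-n^2,k_0+2]$ on which, modulo $1$,
$$
X_{(d,\alpha)}(k)\equiv\frac\alpha J+O(b),\qquad X_{(d,\alpha,\iota)}(k)\equiv\frac\alpha J+\phi_\iota+\frac{\omega_d(k-k_0)+\psi_d}{4\pi}+O(b).\tag{16}
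$$
Since $|\varepsilon_v|\le\frac12$, equation (14) gives
$$
\varepsilon_v(k)=\big\langle X_v(k+1)-(W_0X(k))_v-\zeta+O(b)\big\rangle .
$$

For $v=(d,\alpha)$, bound 3 gives $(W_0X)_v=\frac12(A_d+B_{d+1})+O(b)$, whose main term does not depend on $\alpha$. By (15) and (16), the mean of $\varepsilon_v$ over $\alpha$ is $O(b)$.

For $v=(d,\alpha,\iota)$, bound 3 and (16) give
$$
(W_0X)_v=\tfrac12\big(X_{(d,\alpha)}+X_{(d+1,\alpha)}\big)+O(b)=\frac\alpha J+\frac z2+O(b),
$$
where the integer $z$ does not depend on $\iota$. The unknown term $z/2$ has no effect, because $\sin4\pi t$ has period $1/2$. The mean of $\varepsilon_v(k)$ over $\iota$ is thus $Z_d(k+1)+O(b)$, where
$$
Z_d(k)=-\frac1{4\pi}\sin\big(\omega_d(k-k_0)+\psi_d-4\pi\zeta\big),\qquad d\in\mathcal D .
$$
Put $Z_d=0$ for $d\notin\mathcal D$. Averaging (14) and using bound 3, we obtain
$$
(B_d-A_d)(k+1)=b(B_d-A_d)(k)+Z_d(k+1)+O(b)=Z_d(k+1)+O(b).
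$$
Consequently, for $k_0-n^2<k\le k_0+1$, with $A_{n+1}:=A_n$,
$$
A_d(k+1)=\tfrac12A_d(k)+\tfrac12A_{d+1}(k)+\tfrac12Z_{d+1}(k)+\zeta+O(b).\tag{17}
$$

**Step 6 (accumulation).** Let $V$ be the stochastic matrix of the homogeneous part of (17). Write $A(k)=\zeta k\mathbf 1+A^{\rm s}(k)+Y(k)$, where $A^{\rm s}$ is the steady-state response to the sinusoids. Then $Y(k+1)=VY(k)+O(b)$.

The initial oscillation of $Y$ is $O(3^n)$. The chain $V$ fails to reach layer $n$ within $n^2-1$ steps with probability at most $n^{2n+1}2^{1-n^2}$. So the initial value contributes $o(1)$ to the second difference of $Y$ at $k_0$. By Lemma 3a) with $p=1/2$, the forcing contributes at most
$$
O(b)\Big(1+\sum_{m<n^2}\|(I-V)^2V^m\|_\infty\Big)=O(b\ln n).
$$

The transfer function from $Z_d$ to the second difference of $A_0$ is $(z-1)^2(2z-1)^{-d}$. Let $F_d$ be its value at $z=\exp(\mathrm i\omega_d)$. There $|z-1|^2\ge0.9/d$ and $|2z-1|^2\le1+2/d$, so $|F_d|\ge1/(4d)$. Hence $\sum_{d\in\mathcal D}|F_d|\ge(\ln n)/20$ for large $n$.

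The number $\zeta$ is the same on all of $[k_*,\bar k]$, and Step 5 provides a window for every choice of angles. Choose $\psi_d=4\pi\zeta+\pi/2-\arg F_d$. Then all the sinusoids contribute with the same sign, and
$$
|A_0(k_0+2)-2A_0(k_0+1)+A_0(k_0)|\ge\frac{\ln n}{80\pi}-O(b\ln n)\ge\frac{\ln n}{400}
$$
for a sufficiently small absolute $b$. By (11), $R+1\ge(\ln n)/400$.

For large $n$, the undirected graph has at most $2^{5n^2}$ players, and the directed graph has at most $4J^3n+1$. Taking the largest $n$ for which the relevant bound is at most $N$ proves i) and ii). ∎

**Remark 2.** The recursion for $U$ is a diffusion with rounding, as studied in load balancing [14] and for deterministic random walks [15]. In [15], worst-case rounding patterns are encoded in the initial state. Here the initial state is zero, and the weights generate the pattern. The cancellation in (15) for uniform phases is the principle of subtractive dither [16], although the algorithm itself uses no dither.

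### D. Attacks on individual players

Theorem 1 does not extend to attacks that jam the players' broadcast channels separately. In this setting, a player applies (1) when its own channel is free at $k$. The decoder states of its variables follow (2) when that channel is free at $k+1$. Otherwise these variables are held. The scaling $\theta$ is common to all players, and is multiplied at each step by $\gamma$ or by $1$ according to any rule.

**Theorem 3.** Let $p\in[1/2,1)$, $\rho\in(0,1)$, $N\ge3$ and $R+1\le(N/2)^\rho$. There are a weighted undirected path with $N$ players, a $p$-admissible design of the form (9), and an attack on individual channels under which a quantizer saturates. On each channel, the attack has zero duration and satisfies Assumption 3 with $\eta=2$ and $\Delta/\tau_D=\rho$.

*Proof.* **Step 1.** Take $j=N$ and $a_{i,i+1}=a_{i+1,i}=K^{-2i}$, with $K$ large. Write $S_N=hS$. While a player is under attack, it is jammed at the instants $k$ with $\lfloor(k+1)\rho\rfloor>\lfloor k\rho\rfloor$. This pattern satisfies the stated constraints. Player $N$ is never attacked.

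Suppose that no quantizer saturates, and let $\delta\to0$ as in Step 1 of the previous proof. Then $\|y-\hat y\|_\infty\le R+\frac12$, since the error of a jammed player equals its next quantizer input. Let the diagonal zero-one matrix $\Sigma(k)$ indicate the free channels. The vector $z(k)=hS(k\mathbf 1-y(k))$ satisfies
$$
z(k+1)=z(k)+h\big(S\mathbf 1-S\Sigma(k)z(k)\big)+O(h^2R).
$$
We use finitely many attack stages, each of duration proportional to $1/h$. Let $\bar\Sigma$ have entries $1-\rho$ for the players under attack and $1$ for the others. The partial sums of $\Sigma-\bar\Sigma$ are bounded. Summation by parts and Gronwall's inequality show that, as $h\to0$, $z(\lfloor t/h\rfloor)$ converges uniformly on bounded intervals to the solution of
$$
\dot z=S\mathbf 1-S\bar\Sigma(t)z,\qquad z(0)=0 .
$$

**Step 2.** First wait without attacking until $z$ is within $1/K$ of $\mathbf 1$. Then, for $i=N-1,\dots,2$ in turn, attack the players $1,\dots,i-1$ for a time $K^{2i-1}$. The vector $z$ stays nonnegative. Its sum stays bounded as $K\to\infty$, because the inflow is $K^{-2(N-1)}$.

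During stage $i$, the first $i$ coordinates obey $\dot z=-\mathcal L_i\bar\Sigma z$ up to a perturbation of order $K^{-2i}$. Here $\mathcal L_i$ is the Laplacian of the subpath $1,\dots,i$. The unperturbed flow preserves the sum and is nonexpansive in the $1$-norm. Its generator is similar, through $\bar\Sigma^{1/2}$, to a symmetric matrix with spectral gap of order at least $K^{2-2i}$.

Thus, as $K\to\infty$, stage $i$ preserves $z_1+\dots+z_i$ and makes $\bar\Sigma z$ constant on these coordinates. The first $i-1$ players receive the fraction $(i-1)/(i-\rho)$ of the sum. At the end of the last stage,
$$
z_1\to(N-1)\prod_{i=2}^{N-1}\frac{i-1}{i-\rho}=\prod_{i=2}^{N-1}\frac i{i-\rho}>(N/2)^\rho\ge R+1 .
$$

**Step 3.** Now stop the attack. After one free instant, $|y_1-\hat y_1|\le\frac12$. The next quantizer input of player $1$ is at least $z_1-\frac12-O(hR)$. For large $K$ and small $h$, this exceeds $R+\frac12$, a contradiction. ∎

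**Remark 3.** Step 2 concentrates the mass of a random walk by controlling its holding probabilities, an idea that appears in [17]. Theorem 3 amplifies the leader's initial speed measured in units of $\theta_0$. A scaling $\theta_0$ polynomially larger than (3c) requires would remove this particular example.

**Remark 4.** We compare Theorem 1 with [1] on undirected graphs. Let $H=\operatorname{diag}(H_1,\dots,H_N)$, and suppose that (3a) is tight. Then $1-\|H\|\le p/N$, and the condition in [1, Theorem 1] implies
$$
R+\frac12\ge\frac{p^2N}{2(1-\|H\|)}\ge\frac{pN^2}2 .
$$
The improvement in (6a) does not come from a step size of smaller order. The design in [1] requires $\delta<\mu(1-\|H\|)/(N^2l^2)$. Since $\tau_*\le(2+\ln N)/(1-\|H\|)$, condition (3b) allows
$$
\delta=\frac{\mu(1-\|H\|)}{64N(2+\ln N)\,l^2},
$$
which is larger for large $N$. At the same $\delta$, our zoom rate $1-\gamma=\delta\mu/4$ is at least a quarter of any zoom rate allowed in [1].

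## V. Numerical example

The table evaluates the sufficient conditions on undirected graphs for $p=1/2$. The entries are computed from the formulas, not from simulations.

| $N$ | Range required by [1] is at least about | $R$ from (6a) |
|---|---|---|
| $10^3$ | $2.5\times10^{5}$ | 14 |
| $10^6$ | $2.5\times10^{11}$ | 15 |
| $10^9$ | $2.5\times10^{17}$ | 15 |

With a $1/2$-admissible design, five bits per transmitted scalar therefore suffice for up to $10^9$ players. This holds for every connected undirected graph, every game satisfying Assumptions 1 and 2, and every network-wide attack with $\rho<1$.

For $p=1/16$, condition (6a) allows $R=1$ over the same range of $N$. Since $\tau_*$ is proportional to $1/h$, this reduces the admissible step size by a factor of eight. In general, three levels cost a factor $O(\log\log N)$ in the guaranteed speed on undirected graphs.

## VI. Conclusions and future research

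For $p$-admissible designs with fixed $p\in[p_0,1)$, the worst-case saturation-free range of the zoom-and-hold algorithm is $\Theta(\log\log N)$ on undirected graphs and $\Theta(\log N)$ on directed graphs. The upper bounds hold for every $p<1$ and every network-wide attack of level below one. This confirms the extension to directed graphs expected in [1], and shows that the extension changes the order of the range.

These results concern this algorithm and are not lower bounds for arbitrary codes. We have not proved Theorem 2 for $p<p_0$, or for scalings $\theta_0$ much larger than (3c) requires. For attacks on individual players we have only a lower bound, and the exact exponent remains open.

## Appendix

### A. Proof of Lemma 3

**Step 1 (part a).** Write $W=(1-p)I+pQ$ with $Q$ stochastic. Let $\nabla F(k)=F(k+1)-F(k)$. Expanding in powers of $Q$ gives, for $a=1,2$,
$$
\|D^aW^m\|_\infty\le p^a\sup_{|F|\le1}\big|\mathbb E\,\nabla^aF(\mathrm{Bin}(m,p))\big| .
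$$
Let $\xi_1,\dots,\xi_{m+a}$ be independent Bernoulli($p$) variables, and put $\chi_i=(\xi_i-p)/\sqrt{p(1-p)}$. The products of $a$ distinct $\chi_i$ are orthonormal. Each has inner product $(p(1-p))^{a/2}\,\mathbb E\nabla^aF(\mathrm{Bin}(m,p))$ with $F(\sum_i\xi_i)$. Bessel's inequality gives
$$
\|D^aW^m\|_\infty\le\lambda^{a/2}\binom{m+a}a^{-1/2},
$$
which implies a).

**Step 2 (an entropy estimate).** Suppose that $W$ has a positive stationary distribution $\pi$. Suppose also that the flow $\pi_vW_{vw}$ is a nonnegative combination of directed cycles of length at most $\ell$. We claim that
$$
\|\mathbf e_u^TDW^m\|_1\le\frac{\ell\sqrt{\ln(1/\pi_u)}}{(1-p)(m+1)}.\tag{18}
$$
Fix $\varphi$ with $\|\varphi\|_\infty\le1$. Put $\nu_s=\mathbf e_u^TW^s$, $f_s=\nu_s/\pi$ and $\varphi_s=W^{m-s}\varphi$. For every $0\le s\le m$,
$$
\mathbf e_u^TDW^m\varphi=\sum_{v,w}\pi_vW_{vw}f_s(v)\big(\varphi_s(v)-\varphi_s(w)\big).
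$$
On each cycle we may subtract from $f_s$ its minimum $f_{\min}$ on that cycle. We have
$$
f_s(v)-f_{\min}\le2\sqrt{f_s(v)}\big(\sqrt{f_s(v)}-\sqrt{f_{\min}}\big),
$$
and twice the last bracket is at most the total variation of $\sqrt{f_s}$ around the cycle. Applying Cauchy–Schwarz within each cycle and then across cycles gives
$$
|\mathbf e_u^TDW^m\varphi|\le\ell\sqrt{\mathcal E_s\mathcal V_s},\tag{19}
$$
where
$$
\mathcal E_s=\sum_{v,w}\pi_vW_{vw}\big(\sqrt{f_s(v)}-\sqrt{f_s(w)}\big)^2,\qquad\mathcal V_s=\sum_{v,w}\nu_s(v)W_{vw}\big(\varphi_s(v)-\varphi_s(w)\big)^2 .
$$

If a probability vector $\omega$ has $\omega_v\ge1-p$, then
$$
\operatorname{Var}_\omega F\ge(1-p)\sum_w\omega_w\big(F(w)-F(v)\big)^2.\tag{20}
$$
Applied to the rows of $W$, this gives $(1-p)\mathcal V_s\le\nu_{s+1}(\varphi_s^2)-\nu_s(\varphi_{s-1}^2)$. Telescoping yields $(1-p)\sum_{s=0}^m\mathcal V_s\le1$.

Next let $W^*_{wv}=\pi_vW_{vw}/\pi_w$, so that $f_{s+1}=W^*f_s$. Let $\operatorname{Ent}f=\sum_v\pi_vf(v)\ln f(v)$. We use the inequality $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, followed by (20) for the rows of $W^*$:
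$$
\operatorname{Ent}f_s-\operatorname{Ent}f_{s+1}\ge\sum_{w,v}\pi_wW^*_{wv}\big(\sqrt{f_s(v)}-\sqrt{f_{s+1}(w)}\big)^2\ge(1-p)\mathcal E_s .
$$
Since $\operatorname{Ent}f_0=\ln(1/\pi_u)$ and $\operatorname{Ent}f_s\ge0$, we get $(1-p)\sum_s\mathcal E_s\le\ln(1/\pi_u)$. Summing (19) over $s$ and applying Cauchy–Schwarz proves (18).

**Step 3 (parts b and c).** For symmetric $W$, take $\pi$ uniform and $\ell=2$. This proves b).

For c), put $\epsilon=1/(m+2)$ and $W'=(1-\epsilon)W+\epsilon\mathbf 1\mathbf e_u^T$, restricted to the states reachable from $u$. This chain is irreducible, and its stationary distribution has $\pi_u\ge\epsilon$. Its diagonal entries are at least $(1-\epsilon)(1-p)$. Its flow is a circulation, and so decomposes into cycles of length at most $n$. Moreover,
$$
\mathbf e_u^T(I-W')(W')^m=(1-\epsilon)^{m+1}\,\mathbf e_u^TDW^m .
$$
Apply (18) to $W'$ and use $(1-\epsilon)^{m+2}\ge1/4$. ∎

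### B. Proof of Lemma 4

Let $c_m=\|D^2W^m\|_\infty$. We always have $c_m\le\min\{4p^2,\sqrt2\lambda/(m+1)\}$. The two functions $4p^2$ and $\sqrt2\lambda/t$ cross at $t_1=\sqrt2\lambda/(4p^2)$. For a third bound, we write
$$
D^2W^m=(DW^{\lfloor m/2\rfloor})(DW^{\lceil m/2\rceil}).
$$

**Undirected graphs.** The first row of $D^2W^m$ vanishes and all its rows sum to zero. Hence $c_m\le2\|S_j^2H_j^m\|_\infty$. Put $E=\frac12\operatorname{diag}(S_j\mathbf 1)$. The matrix
$$
\begin{bmatrix}H_j+E&E\\E&H_j+E\end{bmatrix}
$$
is symmetric and stochastic, with diagonal entries at least $1-p$. It acts as $H_j$ on vectors of the form $(\varphi,-\varphi)$. Lemma 3b) therefore gives
$$
c_m\le\frac{32\ln2N}{(1-p)^2(m+1)^2}.
$$
As a function of $t=m+1$, this bound crosses $\sqrt2\lambda/t$ at $t_2=64\,t_1\ln2N$. Integrating the minimum of the three bounds over $t>0$ gives
$$
\Gamma\le\sqrt2\lambda\big(2+\ln(t_2/t_1)\big)\le\sqrt2\lambda\,(6.16+\ln\ln2N).
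$$

**Directed graphs.** Lemma 3c) and $\ln(m+2)\le\sqrt{m+1}$ give
$$
c_m\le\frac{64(N+1)^2}{(1-p)^2(m+1)^{3/2}}.
$$
Now $t_2/t_1\le5793(N+1)^4/(p(1-p))$. The same integration gives $\Gamma\le\sqrt2\lambda(3+\ln(t_2/t_1))$, which implies the second bound. ∎
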